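# Cluster-based inverse regression without the linearity condition: the optimal rate for log-concave clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster-based Sliced Inverse Regression (SIR) is root-$n$ consistent and asymptotically normal in fixed dimension $p$ if the linearity condition holds in every cluster. The cells produced by $k$-means need not satisfy this condition. For the single index model, we replace it by log-concavity of the predictor within each cluster, a property that convex cells inherit. We consider a bounded number of clusters, fixed or built on independent data, with probabilities bounded below, bounded means and covariance eigenvalues bounded above and below. If the signal is bounded below, the direction can be estimated with mean squared error $O(p/n)$, for every direction and every measurable link. This rate is optimal. The estimator takes exponential time. For fixed $p$, one correction step makes it asymptotically normal outside a countable set of directions. When $p$ is large and the signal is visible to SIR, a polynomial-time algorithm attains the same rate in probability for all but an exponentially small fraction of directions.

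*Keywords:* Sliced Inverse Regression; Clustering; Linearity condition; Log-concavity; Minimax rate

## 1. Introduction

A parametric regression of a response $y$ on a predictor $\mathbf x\in\mathbb R^p$ can be fitted with a number of observations proportional to $p$, but its form must be known. A nonparametric regression needs no such knowledge, but it needs far more data. The single index model lies between the two:
$$y=G(\mathbf x'\beta,\varepsilon),\qquad \|\beta\|=1. \tag{1}$$
Here $G$ is an unknown measurable link and $\varepsilon$ is independent of $\mathbf x$. The target is the effective dimension reduction (e.d.r.) direction $\pm\beta$.

SIR (Li, 1991) estimates this direction from the means of $\mathbf x$ in slices of $y$. It leaves $G$ unrestricted and relies on the linearity condition, which says that $\mathbb E(\mathbf x\mid\mathbf x'\beta)$ is affine in $\mathbf x'\beta$. Following Li, Cook, and Nachtsheim (2004), Kuentz and Saracco (2010) split the predictor space by $k$-means and pool the SIR estimates of the cells. Their Theorems 2 and 3 give root-$n$ consistency and asymptotic normality for fixed $p$ and a fixed partition, when linearity holds exactly in each cell. Without that assumption their estimator can be inconsistent, as an example in Section 2.1 shows.

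Several other remedies are available. Li and Dong (2009) model $\mathbb E(\mathbf x\mid \mathbf x'\beta)$ parametrically, and Luo and Guo (2023) use parametric mixtures whose components satisfy linearity. Smoothing methods give root-$n$ rates for fixed $p$ and smooth links (Hristache, Juditsky, Polzehl, & Spokoiny, 2001; Xia, 2007; Dalalyan, Juditsky, & Spokoiny, 2008; Ma & Zhu, 2012). Saidi and Kuchibhotla (2026) allow links of locally bounded variation. The optimal dependence $\sqrt{p/n}$ on the dimension is known for SIR under normality or linearity (Lin, Li, Huang, & Liu, 2021; Huang, Tian, & Lin, 2023). Finally, linearity holds approximately for most directions when $p$ is large (Hall & Li, 1993; Steinberger & Leeb, 2018), but the resulting bias does not decrease with $n$.

In this paper we obtain the rate $\sqrt{p/n}$, with a constant free of $p$, without linearity, without a parametric model for $\mathbf x$ and without any regularity of $G$. Apart from bounds on the cell probabilities, the first two moments and the signal, we assume only that $\mathbf x$ has an unknown log-concave density in each cell. This assumption neither implies nor follows from linearity. Unlike linearity, it is preserved by restriction to a $k$-means cell.

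Our construction borrows several ideas. Clustering along the current index is the iterative scheme that Kuentz and Saracco study by simulation. Conditional covariances as estimating equations belong to the framework of Ma and Zhu (2012). Pairing neighbours goes back to Hsing and Carroll (1992) and Yatchew (1997). The search combines the usual median of means with local nets in the manner of Le Cam (1973). The main new ingredients are Theorem 1, a two-sided identification bound that is free of the dimension, and Theorem 4, a result of Hall–Li type that is uniform near the true direction.

Section 2 treats an arbitrary direction. Section 3 gives the polynomial-time version, and Section 4 concludes. The longer proofs are in the Appendix.

## 2. Approach for an arbitrary direction

### 2.1. Population version

Let $\mathcal C_1,\dots,\mathcal C_c$ partition $\mathbb R^p$, with $p\ge2$, and let $s_1,\dots,s_H$ be slices of $y$. A subscript $j$ denotes conditioning on $\mathbf x\in\mathcal C_j$. Put
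$$\pi_j=P(\mathbf x\in\mathcal C_j),\quad I_h=\mathbb I_{[y\in s_h]},\quad g_h(s)=P(G(s,\varepsilon)\in s_h),\quad \delta(b,\beta)=\min_\pm\|b\pm\beta\|.$$
Our assumptions involve one constant $L\ge4$.

- **(A1)** The $n$ observations are independent copies of $(\mathbf x,y)$ from model (1). The cells and slices are nonrandom, and $H\le L$.
- **(A2)** For each $j$, $\pi_j\ge1/L$, and $\mathbf x$ has a log-concave density given $\mathbf x\in\mathcal C_j$. Its mean satisfies $\|\mu_j\|\le L$, and its covariance $\Sigma_j$ has eigenvalues in $[1/L,L]$.
- **(A3)** For some $j$, $h$ and some integer $1\le k\le L$, we have $|\mathrm{Cov}_j((\mathbf x'\beta)^k,I_h)|\ge1/L$.

Constants $C$ never depend on $n$, $p$, $\beta$ or $G$.

*Comment on (A2).* Suppose that $\mathbf x$ is centred and log-concave, with covariance eigenvalues in $[1/L_0,L_0]$. Its restriction to a convex cell of probability at least $\pi$ is log-concave. There, each unit projection has second moment at most $L_0/\pi$ and density at most $\sqrt{L_0}/\pi$, hence variance at least $\pi^2/(12L_0)$. So (A2) holds for every convex partition with cell probabilities at least $\pi$. If such a partition comes from $k$-means on a separate part of the sample, our results apply conditionally on that part.

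*Comment on (A3).* The case $k=1$ says that SIR detects a signal in at least one cell. Larger $k$ allows symmetric links.

*Example.* Let $\mathbf x$ be uniform on $[-2,2]\times[-1,1]$ and $y=\mathbb I_{[2x_1+x_2>0]}$. The two squares $\{x_1>0\}$ and $\{x_1\le0\}$ are the Voronoi cells of their centroids $(\pm1,0)$. In the right square, the slice $y=0$ is a triangle with centroid $(1/6,-2/3)$, so the SIR direction is $(5,4)'$. By symmetry the left square gives the same direction. Cluster-based SIR therefore converges to the direction $(5,4)'$ instead of $(2,1)'$. Assumptions (A1)–(A3) hold for a suitable $L$.

For unit vectors $b,e$ and a bounded function $T=T(\mathbf x'b,y)$, define
$$M_{jk}(b,e;T)=\pi_j\,\mathbb E_j\mathrm{Cov}_j\big((\mathbf x'e)^k,T\mid\mathbf x'b\big),\qquad S_j(b;T)=\pi_j\,\mathbb E_j\mathrm{Cov}_j(\mathbf x,T\mid\mathbf x'b).$$
Both vanish at $b=\pm\beta$.

Fix once and for all a sequence $(\chi_l)$ in $C_c^1(\mathbb R)$ such that, for every open interval $I$, its members supported in $I$ are dense in $C^1_c(I)$ for the norm $\|\chi\|_\infty+\|\chi'\|_\infty$. Put $T_{hl}=\chi_l(\mathbf x'b)I_h$. For an integer $d$, let
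$$D(b)=\max_{j,h}\ \max_{k,l\le d}\ \sup_{\|e\|=1}|M_{jk}(b,e;T_{hl})|,$$
and let $S(b)$ stack the vectors $S_j(b;T_{hl})$ with $l\le d$.

**Theorem 1.** *There are $d$, $C_1$ and $r>0$, depending only on $L$, such that under (A1)–(A3), for every unit vector $b$,*
$$C_1^{-1}\delta(b,\beta)\le D(b)\le C_1\,\delta(b,\beta).$$
*Moreover, $\|S(b)\|\ge C_1^{-1}\delta(b,\beta)$ whenever $\delta(b,\beta)\le r$.*

The proof is in Appendix B. We keep this value of $d$.

### 2.2. Sample version

Take a batch of $N$ observations. Sort those in $\mathcal C_j$ by $\mathbf x_i'b$ and group them into consecutive disjoint pairs $(i,i')$, leaving out at most one. Set
$$\widehat M_{jk}(b,e;T)=\frac1N\sum_{(i,i')}\big((\mathbf x_i'e)^k-(\mathbf x_{i'}'e)^k\big)(T_i-T_{i'}).$$
Define $\widehat S_j$ and $\widehat S$ in the same way, with $\mathbf x_i-\mathbf x_{i'}$ as first factor.

**Lemma 1.** *Under (A1) and (A2), for fixed $b,e,T$, we have $\mathbb E(\widehat M_{jk}-M_{jk})^2\le C\|T\|_\infty^2/N$, where $C$ depends only on $L$ and $k$.*

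The proof is in Appendix C.

Let $\eta$ be the reciprocal of a large integer, and put
$$\rho_t=2^{1-t},\qquad N_t=\eta^{-3}\rho_t^{-2},\qquad B_t=\lfloor n/N_t\rfloor.$$
Let $t^*$ be the last $t\ge1$ with $B_t\ge p/\eta$, or $0$ if there is none. On the unit sphere, fix a maximal $\eta$-separated set $\mathcal E$ and maximal $\eta\rho_t$-separated sets $\mathcal N_t$. Start from any unit vector $b_0$, and for $t=1,\dots,t^*$ proceed as follows.

*Step 1.* Split the sample into $B_t$ disjoint batches of size $N_t$. Estimate each $M_{jk}(b,e;T_{hl})$ by the median of its batch estimates.

*Step 2.* Let $\widehat D_t(b)$ be the largest absolute median over $j$, $h$, $k,l\le d$ and $e\in\mathcal E$.

*Step 3.* Let $b_t$ minimize $\widehat D_t$ over $\{b\in\mathcal N_t:\delta(b,b_{t-1})\le2\rho_{t-1}\}$.

The estimator is $\tilde b=b_{t^*}$.

For the limit law we add a correction. Compute $\tilde b$ on one half of the sample and $\widehat S$ on the other. Fix signs by $a'\beta>0$ and $a'\tilde b\ge0$, where $a$ is a given vector not orthogonal to $\beta$. Let $e_1,\dots,e_{p-1}$ be an orthonormal basis of $\tilde b^\perp$, and write $[v]=v/\|v\|$. With $^+$ denoting the Moore–Penrose inverse, put
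$$\widehat J=n^{1/4}\sum_{i=1}^{p-1}\widehat S\big([\tilde b-n^{-1/4}e_i]\big)e_i',\qquad \hat b=\big[\tilde b+\widehat J^+\widehat S(\tilde b)\big].$$

### 2.3. Asymptotic theory

**Theorem 2.** *There are $\eta$ and $C$, depending only on $L$, such that under (A1)–(A3), for all $n$ and $p\ge2$,*
$$\mathbb E\,\delta(\tilde b,\beta)^2\le C\,p/n.$$

**Proof.** Call stage $t$ successful if every median is within $\eta\rho_t$ of its target, for all $e\in\mathcal E$ and all $b\in\mathcal N_t$ with $\delta(b,\beta)\le3\rho_{t-1}$. This is a nonrandom collection of at most $2L^2d^2(13/\eta)^p(3/\eta)^p$ medians.

By Lemma 1, a batch misses its target by more than $\eta\rho_t$ with probability at most $C\eta\le1/4$. By Hoeffding's inequality, a median does so with probability at most $e^{-B_t/8}$. Since $B_t\ge p/\eta$, stage $t$ fails with probability at most $e^{-B_t/16}$ when $\eta$ is small.

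Each $M_{jk}$ is a homogeneous polynomial of degree at most $d$ in $e$. By polarization, its Lipschitz constant on the sphere is at most a constant depending on $d$ times its supremum. For small $\eta$, its maximum modulus over $\mathcal E$ is thus at least half that supremum.

Suppose that $\delta(b_{t-1},\beta)\le\rho_{t-1}$ and that stage $t$ succeeds. All candidates in Step 3 lie within $3\rho_{t-1}$ of $\pm\beta$, and one of them, $b^*$, lies within $\eta\rho_t$ of $\beta$. Hence $D(b_t)\le2D(b^*)+4\eta\rho_t$. For small $\eta$, Theorem 1 gives
$$\delta(b_t,\beta)\le C_1(2C_1+4)\eta\rho_t\le\rho_t.$$

If the first failure occurs at stage $t$, the final error is at most $\rho_{t-1}+\sum_{s\ge t}2\rho_{s-1}\le5\rho_{t-1}$. As $B_t\ge4^{t^*-t}$,
$$\mathbb E\,\delta(\tilde b,\beta)^2\le\rho_{t^*}^2+25\sum_{t=1}^{t^*}\rho_{t-1}^2e^{-B_t/16}\le C\rho_{t^*}^2.$$
Finally, $B_{t^*+1}<p/\eta$ implies $\rho_{t^*}^2\le4p/(\eta^4n)$. □

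The rate cannot be improved. The assumptions cover the model $y=\mathbf x'\beta+\varepsilon$ with standard normal $\mathbf x$ and $\varepsilon$, one cell, and slices given by the sign of $y$. The Kullback–Leibler divergence between two directions is then $n\|\beta-\beta^*\|^2/2$, and Assouad's lemma gives the classical lower bound of order $\min(1,p/n)$.

To state the limit law, let $f_j$ be the density of $u=\mathbf x'\beta$ in cell $j$, and let $V_j(s)=\mathbb V_j(\mathbf x\mid u=s)$. Let $J$ and $W$ stack the blocks
$$J_{jhl}=-\pi_j\int g_h\,\frac{d}{ds}(\chi_lf_jV_j)\,ds,\qquad W_{jhl}=\mathbb I_{[\mathbf x\in\mathcal C_j]}\,\chi_l(u)\big(\mathbf x-\mathbb E_j(\mathbf x\mid u)\big)\big(I_h-g_h(u)\big).$$

**Theorem 3.** *Assume (A1)–(A3), with $p$ and the law of $(\mathbf x,y)$ fixed. Suppose that each $f_j$ is continuous on $\mathbb R$, which excludes at most countably many directions $\beta$. Then*
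$$\sqrt n(\hat b-\beta)\longrightarrow_d\mathcal N\big(0,\ 4J^+\mathbb V(W)(J^+)'\big).$$

The proof is in Appendix C.

## 3. Extension to polynomial time for most directions

### 3.1. Population version

For most directions, SIR in the cells provides a good starting point, and the vectors $S_j$ indicate how to move towards $\beta$. Put
$$\theta_{jh}=\frac{\mathrm{Cov}_j(\mathbf x'\beta,I_h)}{\beta'\Sigma_j\beta},\qquad q_j(b)=\min_\lambda\,(b-\lambda\beta)'\Sigma_j(b-\lambda\beta).$$

**Theorem 4.** *Assume (A1) and (A2), and let $\epsilon>0$. There are $p_0$, $c_0>0$ and $r_0\in(0,1]$, depending only on $L$ and $\epsilon$, with the following property. For $p\ge p_0$ there is a symmetric set $\mathcal G$ of directions, of uniform measure at least $1-e^{-c_0p}$ and not depending on the link, such that for $\beta\in\mathcal G$, all $j,h$, and all unit $b$ with $\|b-\beta\|\le r_0$,*
$$\|\Sigma_j^{-1}\mathrm{Cov}_j(\mathbf x,I_h)-\theta_{jh}\beta\|\le\epsilon, \tag{2}$$
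$$|\beta'S_j(b;I_h)-\pi_j\theta_{jh}q_j(b)|\le\epsilon\|b-\beta\|^2. \tag{3}$$

The proof is in Appendix D.

### 3.2. Sample version

Let $n\ge p$. On one half of the sample, form the matrix $\widehat B$ with columns $\widehat\Sigma_j^{+}\widehat{\mathrm{Cov}}_j(\mathbf x,I_h)$. Let $b^{(0)}$ and $(\omega_{jh})$ be its first left and right singular vectors.

For a step size $\zeta\in(0,1]$, put $K=\lceil\log(n/p)/(2\zeta^2)\rceil$. From the other half take disjoint batches of sizes $n_t=\lfloor\zeta^2e^{-\zeta^2(K-t)}n/4\rfloor$, for $1\le t\le K$. These sizes sum to at most $n/2$. With $b=b^{(t-1)}$, use batch $t$ to compute
$$b^{(t)}=\Big[b+\zeta(I_p-bb')\sum_{j,h}\omega_{jh}\widehat S_j(b;I_h)\Big],$$
where $I_p$ is the identity matrix and empty batches are skipped. The output $\check b=b^{(K)}$ costs $O(np^2+n\log n)$ operations.

### 3.3. Asymptotic theory

**Theorem 5.** *Assume (A1), (A2), and (A3) with $k=1$. There are $\zeta,p_0,c_0>0$, depending only on $L$, such that for $p\ge p_0$ the following holds for all $\beta$ outside a set of uniform measure at most $e^{-c_0p}$ that does not depend on the link. For every $\alpha>0$ and $n\ge p$,*
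$$P\big(\delta(\check b,\beta)>C_\alpha\sqrt{p/n}\big)\le\alpha,$$
*where $C_\alpha$ depends only on $L$ and $\alpha$.*

**Proof.** We may suppose that $n/p$ exceeds a large constant depending on $L$ and $\alpha$, since otherwise the claim is trivial. Sample means and covariances with $I_h$ have errors of order $\sqrt{p/n}$, by Chebyshev's inequality. For an isotropic log-concave vector, the sample second moment matrix has expected operator norm error at most $\epsilon$ once the sample size exceeds $C(\epsilon)p$ (Srivastava & Vershynin, 2013). With (2), this gives $\|\widehat B-\beta\theta'\|\le C\epsilon$ with probability at least $1-\alpha/2$.

Now $\|\theta\|\ge L^{-2}$. By singular vector perturbation, after changing the sign of $\beta$ if necessary,
$$\|b^{(0)}-\beta\|+\big\|\omega-\theta/\|\theta\|\big\|\le C\epsilon.$$
Condition on the first half of the sample, on this event, and put $U(b)=\sum\omega_{jh}S_j(b;I_h)$. Then $b'U(b)=0$. Identity (6) below with $\chi=1$, together with Lemma 2(a), gives $\|U(b)\|\le C\|b-\beta\|$.

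For $\|b-\beta\|\le1$ we have $\|b-\beta\|^2/(2L)\le q_j(b)\le L\|b-\beta\|^2$. Hence, for small $\epsilon$, (3) gives
$$\beta'U(b)\ge\gamma\|b-\beta\|^2\quad\text{for }\|b-\beta\|\le r_0,\qquad\gamma=1/(4L^4).$$
Having fixed $r_0$, apply (2) again with a smaller $\epsilon$ and intersect the two sets $\mathcal G$. This ensures $\|b^{(0)}-\beta\|\le r_0$.

Expanding the square shows that, for a small $\zeta\le\gamma/2$ and $\|b-\beta\|\le r_0$,
$$\|b+\zeta U(b)-\beta\|\le(1-\zeta\gamma/2)\|b-\beta\|.$$
Normalizing a vector of norm at least one does not increase its distance to $\beta$. So, while the iterates stay within $r_0$ of $\beta$,
$$\|b^{(t)}-\beta\|\le(1-\zeta\gamma/2)\|b^{(t-1)}-\beta\|+\zeta\|\xi_t\|,$$
where $\xi_t$ is the error in estimating $U(b^{(t-1)})$. Lemma 1 gives $\mathbb E\|\xi_t\|^2\le Cp/n_t$.

The iterates do stay there if every $\|\xi_t\|\le\gamma r_0/2$. This fails with probability at most $C\sum_tp/n_t\le C\sqrt{p/n}\le\alpha/4$. Otherwise, since $1-\zeta\gamma/2\le e^{-\zeta^2}$,
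$$\|\check b-\beta\|\le e^{-\zeta^2K}+\zeta\sum_te^{-\zeta^2(K-t)}\|\xi_t\|.$$
The right side has expectation at most $C\sqrt{p/n}$, and Markov's inequality concludes. □

## 4. Concluding remarks

Under (A1)–(A3), dropping the linearity condition costs nothing in rate, either in $n$ or in $p$, even for an arbitrary measurable link. The results concern one index and a partition independent of the estimation sample. Several constants, including $d$ and $p_0$, come from compactness arguments and are not explicit. We do not claim that the variance in Theorem 3 is efficient. The corresponding questions for several indices are left open.

## Appendix A. Conditional moments of log-concave vectors

We use the following standard facts (see Lovász & Vempala, 2007). Log-concavity is preserved by linear images, convolution, multiplication by a log-concave weight, and weak limits. All moments are bounded in terms of second moments. A univariate log-concave density with mean $0$ and variance $1$ is at most $\min(1,Ce^{-|s|/C})$.

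We also use Proposition 2 of Cule and Samworth (2010): if log-concave densities converge in law to a density, they converge to it almost everywhere and in $L^1$, even with a small exponential weight.

Let $\mathcal L$ be the class of log-concave vectors $(u,w,v)$, possibly degenerate, with $\mathbb V(u)\ge1/L'$ and second moments at most $L'$, for a fixed $L'$. It is compact for convergence in law. Let $f$ be the density of $u$, and $I$ the interior of its support. For a fixed integer $k$, put
$$m(s)=\mathbb E(v^k\mid u=s),\qquad V(s)=\mathrm{Cov}(v^k,w\mid u=s),$$
$$Q_\tau=\tau^{-1}\big\{\mathbb E(v^k\mid u)-\mathbb E(v^k\mid u-\tau w)\big\}.$$
A prime on a function of one variable denotes its derivative.

**Lemma 2.** *The following hold in $\mathcal L$, with constants depending only on $L'$ and $k$.*

*(a) $\mathbb E|Q_\tau|\le C$ for all $\tau>0$.*

*(b) Let $(u_\nu,w_\nu,v_\nu)\to(u,w,v)$ in law and $\tau_\nu\downarrow0$. Let $g_\nu$ be uniformly bounded and converge weak-$*$ to $g$ in $L^\infty(\mathbb R)$. Suppose that either $f$ is continuous on $\mathbb R$, or all $g_\nu$ vanish outside one compact subinterval of $I$. Then*
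$$\mathbb E\big[g_\nu(u_\nu)Q^{(\nu)}_{\tau_\nu}\big]\to-\int_Ig\,(fV)'.$$

*(c) $\int_{\{f\ge\lambda\}}|m'|\le C\lambda^{-1/5}$ for all $\lambda>0$.*

**Proof.**

*Step 1: Log-concave pieces.* For a function $\Phi(w,v)$, write $F_\Phi(s)=f(s)\,\mathbb E(\Phi\mid u=s)$. The function $\sigma(t)=\log(1+e^t)$ is positive and log-concave, and $t=\sigma(t)-\sigma(-t)$. Every monomial in $w,v$ is therefore a finite signed sum of products $\Phi$ of factors $\sigma(\pm w)$ and $\sigma(\pm v)$. For such a product, including the empty one, we call $F=F_\Phi$ a *piece*. Each piece is log-concave and positive on $I$.

We claim that
$$\sup F\le C,\qquad F\le Cf^{4/5}. \tag{4}$$
Let $\mu=\mathbb E\Phi$. It is bounded below, because $|w|,|v|\le2\sqrt{L'}$ with probability at least $1/2$. The density $F/\mu$ has standard deviation at most $\mu/\sup F$. So an interval of length $4\mu/\sup F$ carries three quarters of its mass, and the Cauchy–Schwarz inequality gives
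$$(3\mu/4)^2\le\mathbb E\Phi^2\cdot\sup f\cdot4\mu/\sup F.$$
This proves the first bound. Jensen's inequality gives $F_\Phi\le f^{4/5}F_{\Phi^5}^{1/5}$, which proves the second.

Define on $I$
$$A=-(F_{wv^k}'-mF_w')/f,\qquad B=m'=(F'_{v^k}-mf')/f.$$
Then $fA+F_wB=-(fV)'$. By (4), each conditional absolute moment is at most $Cf^{-1/5}$, and $f^{-2/5}\le CF^{-1/2}$ for every piece. With $Z=A(u)+wB(u)$, it follows that
$$f(s)\,\mathbb E\big((1+|w|)|Z|\mid u=s\big)\le C\sum_FF^{-1/2}|F'|(s), \tag{5}$$
where the sum is over finitely many pieces. Each piece is unimodal, so $\int F^{-1/2}|F'|\le4\sqrt{\sup F}\le C$.

*Step 2: Proof of (c).* We have $|m'|\le C\sum_F|F'|/f+Cf^{-6/5}|f'|$. On $\{f\ge\lambda\}$, (4) gives $f\ge\max(\lambda,F^{5/4}/C)$. By unimodality, the integral is at most
$$C\int_0^\infty\frac{dt}{\max(\lambda,t^{5/4}/C)}+C\int_\lambda^\infty t^{-6/5}dt\le C\lambda^{-1/5}.$$

*Step 3: Proof of (a).* The case $\tau>1/(2L')$ follows from the moment bounds, so let $\tau\le1/(2L')$.

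Add to $(u,w,v)$ an independent normal vector whose covariance is a small multiple of the identity. As this multiple tends to zero, both conditional expectations in $Q_\tau$ converge in $L^2$ to the original ones. To see this, approximate the original regression functions in $L^2$ by bounded Lipschitz functions. Likewise, any bounded measurable function of $u$ converges in probability, because the densities are bounded. In (a) and (b) we may thus assume that each vector has been smoothed. It then has a positive smooth density $\varrho$ with exponentially decaying derivatives.

Let $z_t=u-tw$ for $0\le t\le\tau$, and let a subscript $t$ refer to $(z_t,w,v)$. Step 1 applies uniformly, since $\mathbb V(z_t)\ge1/(4L')$. From
$$F_{\Phi,t}(s)=\iint\Phi(w,v)\,\varrho(s+tw,w,v)\,dw\,dv$$
we get $\partial_tF_{\Phi,t}=F_{w\Phi,t}'$, and so $\partial_tm_t=-A_t$. Differentiating $m_t(z_t)$ in $t$ yields
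$$Q_\tau=\frac1\tau\int_0^\tau Z_t\,dt,\qquad Z_t=A_t(z_t)+wB_t(z_t).$$
Now (5) proves (a).

*Step 4: Proof of (b).* It suffices to show that $\mathbb E[g_\nu(u_\nu)Z_\nu]$ has the stated limit for every choice of $t_\nu\in[0,\tau_\nu]$, where $z_\nu,A_\nu,B_\nu,Z_\nu$ are taken at $t_\nu$.

The vectors $(z_\nu,w_\nu,v_\nu)$ also converge in law to $(u,w,v)$. By uniform integrability, their pieces converge weakly as measures, hence almost everywhere and in $L^1$. The same holds with $u_\nu$ in place of $z_\nu$. The logarithms of the pieces are concave. So on a compact interval $I_0\subset I$ the pieces converge uniformly, and their derivatives converge boundedly almost everywhere. Thus $A_\nu\to A$ and $B_\nu\to B$ in $L^1(I_0)$.

Choose continuous compactly supported $\bar A,\bar B$ within $\epsilon$ of $A\mathbb I_{I_0},B\mathbb I_{I_0}$ in $L^1(\mathbb R)$. By (4) and $z_\nu-u_\nu\to0$,
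$$\limsup\mathbb E\big|Z_\nu\mathbb I_{[z_\nu\in I_0]}-\bar A(u_\nu)-w_\nu\bar B(u_\nu)\big|\le C\epsilon.$$
The $L^1$ convergence of the pieces and the weak-$*$ convergence of $g_\nu$ give
$$\mathbb E\big[g_\nu(u_\nu)\{\bar A(u_\nu)+w_\nu\bar B(u_\nu)\}\big]\to\int g\,(f\bar A+F_w\bar B).$$
Letting $\epsilon\to0$, we obtain $\mathbb E[g_\nu(u_\nu)Z_\nu\mathbb I_{[z_\nu\in I_0]}]\to-\int_{I_0}g\,(fV)'$.

It remains to bound the contribution of $z_\nu\notin I_0$. If the $g_\nu$ have a common compact support in $I$, let $I_0$ contain it in its interior. A nonzero contribution then requires $|w_\nu|\ge1/(C\tau_\nu)$, so the total is $O(\tau_\nu)$ by (5).

If instead $f$ is continuous, (4) shows that every limiting piece vanishes at both ends of $I$. Given a small $\epsilon$, take $I_0$ so large that each piece is below $\epsilon$ at its endpoints and above $\epsilon$ somewhere inside. For large $\nu$, the approximating pieces are monotone and below $\epsilon$ on each side of $I_0$. By (5), the contribution is at most $C\sqrt\epsilon$. Let $I_0$ increase to $I$. □

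## Appendix B. Proof of Theorem 1

*Step 1: Upper bound.* Choose the sign of $\beta$ so that $b=\beta-\tau e_0$, with $\tau=\delta(b,\beta)$ and $\|e_0\|=1$. Work in cell $j$, and put
$$u=\mathbf x'\beta,\quad w=\mathbf x'e_0,\quad v=\mathbf x'e,\quad z=u-\tau w,\quad g=g_h,\quad R=v^k-\mathbb E(v^k\mid z).$$
Then
$$\pi_j^{-1}M_{jk}(b,e;\chi(z)I_h)=\mathbb E[\chi(z)Rg(u)]=\tau\,\mathbb E[\chi(u)g(u)Q_\tau]+\mathbb E[(\chi(z)-\chi(u))Rg(u)]. \tag{6}$$
For bounded Lipschitz $\chi$, this is $O(\tau)$ by Lemma 2(a).

*Step 2: The derivative.* Consider convergent vectors, $\tau_\nu\downarrow0$ and $g_\nu\to g$ as in Lemma 2(b). Let $\chi\in C^1_c(\mathbb R)$, and suppose that $\chi$ is supported in $I$ or that $f$ is continuous.

The variables $\tau_\nu Q^{(\nu)}_{\tau_\nu}$ tend to $0$ in $L^1$ and are bounded in $L^4$. So $R_\nu-\{v_\nu^k-\mathbb E(v_\nu^k\mid u_\nu)\}\to0$ in $L^2$. The last term of (6), divided by $\tau_\nu$, is therefore $-\int\chi'g_\nu f_\nu V_\nu+o(1)$. By (4), $|f_\nu V_\nu|\le Cf_\nu^{3/5}$, so $f_\nu V_\nu\to fV$ boundedly almost everywhere. Applying Lemma 2(b) to $\chi g_\nu$, we get
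$$\tau_\nu^{-1}\,\mathbb E[\chi(z_\nu)R_\nu g_\nu(u_\nu)]\to-\int_Ig\,(\chi fV)'. \tag{7}$$

*Step 3: Local lower bound.* Suppose that no $d,C_1,r$ work. Then there are models satisfying (A1)–(A3), in arbitrary dimensions, and vectors $b_\nu$ with $0<\tau_\nu\to0$, such that $\|S_j(b_\nu;T_{hl})\|\le\tau_\nu/\nu$ for all $j,h$ and $l\le\nu$.

Use the cell and slice given by (A3), and take $k=1$ and $v=w$. Along a subsequence, $(u_\nu,w_\nu)$ converges in law, $g_\nu$ converges weak-$*$, and the exponent in (A3) is constant. The inequality in (A3) passes to the limit, by weighted $L^1$ convergence of the densities. Hence $g$ is not almost everywhere constant on $I$.

Since $e_0'\beta=\tau_\nu/2\to0$, the limit $(u,w)$ has a nonsingular covariance matrix. Thus $fV$, with $V(s)=\mathbb V(w\mid u=s)$, is positive and locally Lipschitz on $I$. By (7), $\int g\,(\chi_lfV)'=0$ for every $\chi_l$ supported in $I$. By density and mollification, the same holds for every Lipschitz $\chi$ with compact support in $I$. Taking $\chi=\psi/(fV)$ gives $\int g\psi'=0$ for all $\psi\in C^\infty_c(I)$. So $g$ is constant on $I$, a contradiction.

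*Step 4: Global lower bound.* It remains to bound $D(b)$ below when $\delta(b,\beta)\ge r$. If this fails for all $d$, there are models and such vectors $b_\nu$ for which every $|M_{jk}(b_\nu,e;T_{hl})|$ with $k,l\le\nu$ is at most $1/\nu$.

Take $e=\beta$ and the cell and slice of (A3). Along a subsequence, $(z_\nu,u_\nu)$ converges to a log-concave vector $(z,u)$ with nonsingular covariance, and $g_\nu$ converges weak-$*$ to a function $g$ for which $g(u)$ is nonconstant. The joint densities converge in weighted $L^1$. As in Appendix A, the functions $\mathbb E(u_\nu^k\mid z_\nu=s)$ converge locally uniformly inside the support of $z$. Passing to the limit for each $\chi_l$ supported there gives
$$\mathrm{Cov}(u^k,g(u)\mid z)=0\quad\text{almost surely, for all }k.$$
The conditional laws have exponential moments, so polynomials are dense in their $L^2$ spaces. Hence $g(u)$ is almost surely a function of $z$. It is therefore almost everywhere constant on each open rectangle inside the support of $(z,u)$. The interior of this support is connected, so $g(u)$ is constant, a contradiction.

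Taking the larger of the two values of $d$ completes the proof. □

## Appendix C. Proofs of Lemma 1 and Theorem 3

**Proof of Lemma 1.** Let $|T|\le1$, $z=\mathbf x'b$ and $v=\mathbf x'e$. In cell $j$, let $f$ be the density of $z$, and let $m(z)$, $t(z)$ and $\kappa(z)$ be the conditional means of $v^k$ and $T$ and their conditional covariance. Let $\mathcal F$ be generated by the cell labels and the $z_i$. Write $\Delta$ for a difference within a pair.

Given $\mathcal F$, the pair terms are independent, with means $\kappa(z_i)+\kappa(z_{i'})+\Delta m\,\Delta t$. Hence $\mathbb E\,\mathbb V(\widehat M_{jk}\mid\mathcal F)\le C/N$, and
$$\mathbb E(\widehat M_{jk}\mid\mathcal F)=\frac1N\sum_{\mathbf x_i\in\mathcal C_j}\kappa(z_i)+\frac{R_N}N,\qquad|R_N|\le\max_i|\kappa(z_i)|+2\sum|\Delta m|. \tag{8}$$
The pairs occupy disjoint intervals, on which $f\ge\min_if(z_i)$ by unimodality. Lemma 2(c) gives $\sum|\Delta m|\le C\max_if(z_i)^{-1/5}$. Bounding maxima by sums of fourth powers,
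$$\mathbb ER_N^2\le C\Big(N\,\mathbb E_j\kappa^4+N\int f^{1/5}\Big)^{1/2}\le C\sqrt N. \tag{9}$$
The first term in (8) is an average of independent variables with mean $M_{jk}$ and bounded variance. □

**Proof of Theorem 3.**

*Step 1: Exceptional directions.* The density $f_j$ can jump only at an end of its support. Apply the reverse Fatou lemma to the upper semicontinuous version of the density of $\mathbf x$. A jump then forces the convex support of $\mathbf x$ in cell $j$ to have a face of positive $(p-1)$-dimensional area normal to $\beta$. There are at most countably many such faces.

*Step 2: Linearization.* Apply (7) with $k=1$ to each coordinate of $\mathbf x$, along subsequences on which $e_0$ converges. This gives, for unit $b\to\beta$,
$$S(b)=J(\beta-b)+o(\|b-\beta\|).$$
Clearly $J\beta=0$, and Theorem 1 shows that $J$ is injective on $\beta^\perp$. Hence $J^+J=I_p-\beta\beta'$.

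Theorem 2 gives $\tilde b-\beta=O_p(n^{-1/2})$, and Lemma 1 then gives $\widehat J\to J$ in probability. As $\widehat J$ has rank at most $p-1$, also $\widehat J^+\to J^+$. Since $\beta'(\tilde b-\beta)=O_p(1/n)$,
$$\hat b-\beta=J^+\{\widehat S(\tilde b)-S(\tilde b)\}+o_p(n^{-1/2}).$$
The two halves of the sample are independent, and the second has size $N\sim n/2$. So it suffices to prove, for every nonrandom sequence $b_N\to\beta$, that
$$\sqrt N\{\widehat S(b_N)-S(b_N)\}\longrightarrow_d\mathcal N(0,2\mathbb V(W)). \tag{10}$$

*Step 3: Two continuity facts.* Work in one cell and let $z=\mathbf x'b_N$.

First, if $\Phi(\mathbf x,y)$ has all moments, then $\mathbb E(\Phi\mid z)\to\mathbb E(\Phi\mid u)$ in every $L^q$. By truncation we may take $\Phi$ bounded. Rotations act continuously on $L^1(\mathbb R^p)$, so the density of $z$ and its $\Phi$-weighted density converge in $L^1(\mathbb R)$. The regression functions $\psi_N$ and $\psi$ thus satisfy $\mathbb E|\psi_N(z)-\psi(z)|\to0$. Also $\psi(z)\to\psi(u)$ in probability, by Lusin's theorem and boundedness of the densities.

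Second, if $\psi_N(z)\to\psi(u)$ in $L^2$, then $N^{-1}\mathbb E\sum|\Delta\psi_N|^2\to0$. Indeed, approximate $\psi$ in $L^2$ by a smooth compactly supported function. For that function the sum over pairs is bounded, because the pairs occupy disjoint intervals.

*Step 4: Limit law.* Let $T$ be the vector of the $T_{hl}$. Write $\mathbf x=m(z)+\xi$ and $T=t(z)+\epsilon$, with conditionally centred residuals. Given $u$, the variables $\mathbf x$ and $y$ are independent within each cell. So the first fact gives $\kappa(z)=\mathbb E(\epsilon\otimes\xi\mid z)\to0$ in every $L^q$. By (8) and (9),
$$\mathbb E(\widehat S(b_N)\mid\mathcal F)-S(b_N)=o_p(N^{-1/2}).$$

In the conditionally centred sum, the terms containing $\Delta m$ or $\Delta t$ have total conditional variance $o_p(N)$, by the second fact and the Cauchy–Schwarz inequality. Up to products of $\kappa$'s, the remaining term $\Delta\epsilon\otimes\Delta\xi$ has conditional covariance
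$$\mathbb V(\epsilon\otimes\xi\mid z_i)+\mathbb V(\epsilon\otimes\xi\mid z_{i'})+\mathbb V(\epsilon\mid z_i)\otimes\mathbb V(\xi\mid z_{i'})+\mathbb V(\epsilon\mid z_{i'})\otimes\mathbb V(\xi\mid z_i).$$
By Step 3 and the law of large numbers, the sum of these matrices in cell $j$, divided by $N$, converges in probability to
$$2\pi_j\,\mathbb E_j\big[\mathbb V_j(T\mid u)\otimes V_j(u)\big],$$
with $T$ now evaluated at $b=\beta$. This is the $j$th diagonal block of $2\mathbb V(W)$. Different cells are conditionally independent, and bounded fourth moments give the conditional Lyapunov condition. This proves (10). □

## Appendix D. Proof of Theorem 4

Bobkov, Chistyakov, and Götze (2020) use Poincaré inequalities to show that typical projections are nearly normal. We need in addition near independence from every uncorrelated projection, including those that depend on $\beta$.

*Step 1: Cumulant tensors.* Work in one cell and centre $\mathbf x$. By Klartag (2023), $\mathbb V(\psi(\mathbf x))\le\vartheta\,\mathbb E\|\nabla\psi(\mathbf x)\|^2$ for smooth $\psi$, with $\vartheta=CL\log p$. Let $\Lambda(\xi)=\log\mathbb Ee^{\xi'\mathbf x}$, and let $\mathcal K_k=\nabla^k\Lambda(0)$ be the cumulant tensors. Define the symmetric Appell tensors $P_i(\mathbf x)$ by
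$$e^{\xi'\mathbf x-\Lambda(\xi)}=\sum_{i\ge0}\langle P_i(\mathbf x),\xi^{\otimes i}\rangle/i!.$$
For $i\ge1$ and a symmetric tensor $A$, the polynomial $\langle A,P_i\rangle$ is centred. Its derivative in a direction $e$ is $i\langle A(e,\cdot),P_{i-1}\rangle$. Induction gives
$$\mathbb E\langle A,P_i\rangle^2\le(i!)^2\vartheta^i\|A\|_{\rm HS}^2.$$
So $\mathbb E(P_i\otimes P_l)$, viewed as a $p^i\times p^l$ matrix, has operator norm at most $i!\,l!\,\vartheta^{(i+l)/2}$.

Compare coefficients in
$$\mathbb E[P_1e^{\xi'\mathbf x-\Lambda}]=\nabla\Lambda,\qquad\mathbb E[P_2e^{\xi'\mathbf x-\Lambda}]=\nabla^2\Lambda+\nabla\Lambda(\nabla\Lambda)'-\Sigma_j.$$
For $l\ge1$ we obtain
$$\mathcal K_{l+1}=\mathbb E(P_1\otimes P_l),\qquad\mathcal K_{l+2}=\mathbb E(P_2\otimes P_l)-\sum_{i=1}^{l-1}\binom li\mathrm{Sym}(\mathcal K_{i+1}\otimes\mathcal K_{l-i+1}),$$
where Sym averages over permutations of the $l$ indices paired with $\xi$. Symmetrization does not increase operator norms. Hence, for $k\ge3$, the tensor $\mathcal K_k$ has operator norm at most $C_k\vartheta^{k/2}$, both as a $p\times p^{k-1}$ matrix and as a $p^2\times p^{k-2}$ matrix.

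*Step 2: Typical directions.* Define the seminorm
$$|\beta|_k=\sup_{\|a\|=1}|\mathcal K_k(\beta,a,\dots,a)|.$$
Let $A_i$ be the $p\times p^{k-2}$ matrix obtained by fixing the first index of $\mathcal K_k$ at $i$. Then $|\beta|_k\le\|\sum_i\beta_iA_i\|$. By Step 1,
$$s^2:=\max\Big(\big\|\textstyle\sum_i A_iA_i'\big\|,\big\|\sum_i A_i'A_i\big\|\Big)\le C_k\vartheta^k.$$
For independent standard normal $\gamma_i$, Theorem 4.1.1 of Tropp (2015) gives $\mathbb E\|\sum\gamma_iA_i\|\le s\sqrt{2\log(p+p^{k-2})}$. The mean of $|\beta|_k$ on the sphere is therefore at most $C_k\vartheta^{k/2}\sqrt{\log p/p}$, which tends to zero.

The moment bounds show that $|\cdot|_k$ is Lipschitz with a constant depending only on $k$ and $L$. Let $\mathcal G_\nu$ be the set of directions with $|\beta|_k\le1/\nu$ for $3\le k\le\nu$, in every cell. By concentration on the sphere, it has measure at least $1-e^{-c_0p}$ for $p\ge p_0$, where $c_0$ and $p_0$ depend only on $\nu$ and $L$.

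*Step 3: Conclusion.* We show that (2) and (3) hold on $\mathcal G_\nu$ with $r_0=1/\nu$, for some $\nu$ depending only on $L$ and $\epsilon$. Otherwise there is a counterexample for each $\nu$.

In the offending cell, put $u_\nu=\mathbf x'\beta$ and $w_\nu=\mathbf x'e_\nu$, for any unit vectors $e_\nu$. Pass to a subsequence on which $(u_\nu,w_\nu)\to(u,w)$ in law and the slice probabilities $g_\nu$ converge weak-$*$ to $g$. Let $w^\circ$ be the centred residual of the linear regression of $w$ on $u$, and define $w_\nu^\circ$ likewise.

By the definition of $\mathcal G_\nu$, every joint cumulant of $(u,w^\circ)$ of order at least three that involves $u$ vanishes. The Laplace transform is finite near zero. Hence $u$ is normal and independent of $w^\circ$.

The $L^1$ convergence of the pieces now gives $\mathbb E[w_\nu^\circ g_\nu(u_\nu)]\to0$. This expectation equals
$$e_\nu'\{\mathrm{Cov}_j(\mathbf x,I_h)-\theta_{jh}\Sigma_j\beta\}.$$
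Since $e_\nu$ was arbitrary and $\|\Sigma_j^{-1}\|\le L$, (2) cannot fail infinitely often.

For (3), write $b_\nu=\beta-\tau_\nu e_\nu$ and take $k=1$, $v=w$. Because $u_\nu=\mathbf x'b_\nu+\tau_\nu w_\nu$, identity (6) with $\chi=1$ and Lemma 2(b) give
$$\frac{\beta'S_j(b_\nu;I_h)}{\pi_j\tau_\nu^2}=\mathbb E\big[g_\nu(u_\nu)Q^{(\nu)}_{\tau_\nu}\big]\to-\mathbb V(w^\circ)\int gf'=\mathbb V(w^\circ)\frac{\mathrm{Cov}(u,g(u))}{\mathbb V(u)}.$$
The last equality holds because $f$ is normal. The right side is also the limit of $\theta_{jh}q_j(b_\nu)/\tau_\nu^2$. So (3) cannot fail infinitely often either. □
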